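# Exploration Is Free for Compact Operator World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator world model describes a Markov decision process by a Hilbert–Schmidt transition operator between kernel spaces. Existing guarantees also assume that the data cover the state space, or that value functions remain in the kernel space. We show that compactness of the operator already provides coverage. Suppose the process is discounted, has finitely many actions, and has a transition operator that is Hilbert–Schmidt on a Sobolev space. Then the uniformly random policy covers every other policy on smooth test functions, up to an arbitrarily small loss in the exponent and a factor polynomial in the horizon. For arbitrary bounded test functions, weak compactness of the admissible transition laws is necessary and sufficient. We use coverage to determine the minimax exponents of online learning. For Hilbert–Schmidt operators from smoothness $s$ to smoothness $t\ge s>d/2$ in dimension $d$, the optimal error after $N$ episodes is $N^{-\alpha_*+o(1)}$ and the optimal regret is $N^{1-\alpha_*+o(1)}$, where $\alpha_*=t/\max\{2t+d,\ d(s-\tfrac12)\}$. Random rollouts attain the first rate, and no adaptive use of a simulator improves it.

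## 1 Introduction

A reinforcement learning (RL) agent can plan with a conditional mean embedding (CME) of the dynamics, that is, with a linear operator that predicts expectations of smooth functions [2]. Novelli, Pratticò, Pontil and Ciliberto [1] combined such *operator world models* with policy mirror descent (PMD) in their algorithm POWR. Their analysis is given independent data from a fully supported distribution, and uses a source condition to control errors uniformly. Their experiments collect data online, alternating model learning with policy improvement. They leave open what this alternation contributes. More basically, the cost of exploration under their modelling assumption is unknown.

The usual expectation is that exploration must be deliberate, since random actions need exponentially many trials to open a combination lock. Positive results for undirected exploration assume a favourable instance, as measured by a covering length [3] or a myopic exploration gap [4]. Bounded transition densities guarantee that *some* distribution covers all policies [5], and optimistic algorithms can exploit this without knowing the distribution [6]. A well-specified CME gives no bound on densities, because it constrains the dynamics only through smooth functions. Regret bounds for kernel and smooth models assume more: that the algorithm's value functions lie in a kernel ball [7], or that Bellman optimality backups are smooth [8, 9]. The sharpest result, by Hu and Simchi-Levi [10], assumes a transition density whose sections lie in a Sobolev ball.

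We show that a compact transition operator leaves no room for long combination locks. Whatever an arbitrary policy reaches with probability $u$, the random policy reaches with probability about $u^{1+o(1)}$. The proof applies a nonlinear analogue of the Fredholm alternative to the Bellman equation. It works in a space that interpolates between smooth functions and functions that are small along random trajectories. The closest precedent we know is in finite rank, where Sekhari et al. [11] use the Cayley–Hamilton theorem to extrapolate a policy's rewards from its first few steps.

Coverage lets us determine the online rates with no coverage assumption, no closure assumption and, when $t=s$, no source condition. To our knowledge, no regret bound was known under the well-specified CME assumption alone. When $d(s-\frac12)\le 2t+d$, our regret exponent is $(t+d)/(2t+d)$. This is the exponent of [10] with the action dimension formally set to zero, now obtained without densities. Otherwise a slower rate is optimal. Unlike [10], we treat only finitely many actions and independent initial states, and our constants are much larger.

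**Contributions.** We prove: *i)* that the random policy covers all policies under a well-specified Sobolev CME; *ii)* a characterization of the families of transition laws for which it does so on all measurable sets; *iii)* that for these families, PMD and fitted value iteration need accuracy only in mean square along random rollouts; *iv)* matching upper and lower bounds on the exponents of sample complexity and regret for Sobolev world models.

## 2 Problem Formulation and Coverage

Consider a Markov decision process (MDP) with Polish state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, transition kernel $\tau$ and initial law $\nu$. Put $\Omega=\mathcal X\times\mathcal A$. Observed rewards lie in $[0,1]$ and have mean $r(x,a)$. The discount is $\gamma\in[\frac12,1)$ and the horizon is $H=1/(1-\gamma)$. We write $\mu(f)=\int f\,d\mu$. For a function $g$ on $\Omega$ we write $g_a=g(\cdot,a)$, and a norm on functions of the state extends to $g$ by taking the maximum over $a$.

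A policy $\pi$, possibly history dependent, has occupancy measure and return
$$\rho_\pi(g)=(1-\gamma)\,\mathbb E_\pi\sum_{k\ge0}\gamma^k g(x_k,a_k),\qquad J(\pi)=H\rho_\pi(r).$$
**The symbol $\rho$ always denotes the occupancy measure of the policy that picks actions uniformly at random.**

**Operators.** The transition operator is $(\mathsf Tf)(x,a)=(\mathsf T_af)(x)=\int f\,d\tau(\cdot|x,a)$. For bounded $q$ on $\Omega$, set
$$v_q=\max_a q_a,\qquad \mathcal Bq=r+\gamma\mathsf Tv_q,\qquad e_q=q-\mathcal Bq .$$
The optimal action-value function $q_*$ is the fixed point of $\mathcal B$. We put $v_*=v_{q_*}$ and $J_*=\nu(v_*)$, and let $\pi_*$ be an optimal policy. Telescoping along a trajectory gives
$$J(\pi)\le\nu(v_q)-H\rho_\pi(e_q),\qquad\text{with equality if $\pi$ is greedy for $q$.}\tag{1}$$

**Interaction.** The learner plays $N\ge2$ episodes. Each starts from $\nu$ and stops with probability $1-\gamma$ after every transition. Let $(z_n,r_n,x_n')$ be the last transition of episode $n$, played with policy $\pi_n$. Given the past, the state-action pair $z_n$ has law $\rho_n:=\rho_{\pi_n}$. We study the error $J_*-J(\hat\pi)$ of a returned policy and the regret $\mathrm{Reg}_N=\mathbb E\sum_{n\le N}(J_*-J(\pi_n))$.

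**Coverage.** By (1), residuals must be small under policies that did not generate the data. In a lock of length $m$, the best policy gives the last state occupancy of order $\gamma^m$, and the random policy gives it order $(\gamma/A)^m$. In general, therefore, $\rho_\pi(S)$ can be as large as $\rho(S)$ raised to a power of about $1/(H\log A)$. Our main finding is that compactness brings this power arbitrarily close to one.

**Theorem 1 (Informal).** *If the transition operator is Hilbert–Schmidt on a Sobolev space, then for every $\eta>0$, every policy $\pi$ and every smooth $g$,*
$$\rho_\pi(|g|)\le \mathrm{poly}(H)\;\rho(|g|)^{1-\eta}\,\|g\|^{\eta}.$$

## 3 Compact Operator World Models

Let $\mathcal X$ be compact. Let $\mathcal F$ be a reproducing kernel Hilbert space that is dense in $C(\mathcal X)$, normalized so that $\|f\|_\infty\le\|f\|_{\mathcal F}$.

**Assumption 1 (Well-specified CME).** Every $\mathsf T_a$ maps $\mathcal F$ to itself with Hilbert–Schmidt norm at most $B$, and $\|r\|_{\mathcal F}\le B$.

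By density, each $\mathsf T_a$ then preserves $C(\mathcal X)$, so $v_*$ is continuous. The input space in [1] is the tensor square of a Sobolev space. As a space of functions on $\mathcal X$, this is the same Sobolev space with an equivalent norm. Assumption 1 is thus the assumption of [1], together with a smooth reward.

**Compatibility.** The analysis in [1] asks that policies map one kernel space into another. Greedy policies fail this test, because maxima have kinks. We ask for less. For $\theta\in(0,1)$, let $E_\theta$ be the Banach space of continuous functions with finite norm
$$\|f\|_\theta=\sup_{\lambda>0}\ \lambda^{-\theta}\inf_{g\in\mathcal F}\big(\|f-g\|_\infty+\lambda\|g\|_{\mathcal F}\big).$$
This is the real interpolation space $(C(\mathcal X),\mathcal F)_{\theta,\infty}$, and $\|f\|_\infty\le\|f\|_\theta\le\|f\|_{\mathcal F}$.

**Definition 1.** The space $\mathcal F$ is *$\theta$-compatible*, with constant $\kappa\ge1$, if $\|\,|f|\,\|_\theta\le\kappa\|f\|_\theta$ for all $f\in E_\theta$.

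Let $W^s$ be the $L^2$ Sobolev space of real order $s>d/2$ on the torus $\mathbb T^d$, normalized as above.

**Proposition 2 (Sobolev spaces are compatible).** *$W^s$ is $\theta$-compatible for every $\theta<\theta_*:=\min\{1,\,1/(s-\frac12)\}$.*

Compatibility controls one Bellman step. Iterating it would give bounds that grow exponentially with the number of steps. Compactness removes this growth.

**Proposition 3 (Regularity of optimal values).** *Under Assumption 1, with $\mathcal F$ $\theta$-compatible, $\|v_*\|_\theta+\|q_*\|_\theta\le CH^C$, where $C$ depends only on $A,B,\kappa,\theta$.*

**Weak compactness.** A second form of compactness involves no smoothness and applies on any Polish space.

**Definition 2.** The *width* $\mathsf w(\delta)$ of a set $\mathcal P$ of probability measures is the supremum of those $n$ for which there are disjoint Borel sets $S_1,\dots,S_n$ and $P_1,\dots,P_n\in\mathcal P$ with $P_i(S_i)\ge\delta$. The set has *finite width* if $\mathsf w(\delta)<\infty$ for all $\delta>0$.

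By classical results [12, Ch. VII], finite width is equivalent to relative weak compactness in the Banach space of measures. It is also equivalent to having uniformly integrable densities with respect to some probability measure. Two examples are useful.

- Densities bounded by $B$ with respect to a probability measure give $\mathsf w(\delta)\le B/\delta$.
- In a *kernel MDP*, $\|r\|_{\mathcal G}\le B$ and $\|\mathsf Tf\|_{\mathcal G}\le B\|f\|_\infty$ for all bounded $f$, where $\mathcal G$ has a feature map $\psi$ of norm at most one. Then $\mathsf w(\delta)\le B^2/\delta^2$. Indeed, if $\tau(S_i|z_i)\ge\delta$ and $\xi_i$ are independent random signs,
$$n\delta\le\mathbb E\Big\langle \mathsf T\sum_j\xi_j1_{S_j},\ \sum_i\xi_i\psi(z_i)\Big\rangle\le B\sqrt n .$$

## 4 Proposed Algorithm

Fix $t\ge s>d/2$ and $\mathcal X=\mathbb T^d$, with $\|\cdot\|_{W^s}\le\|\cdot\|_{W^t}$. Let $\mathfrak M$ be the class of MDPs, with arbitrary $\nu$, such that
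$$\max_a\|\mathsf T_a\|_{\mathsf{HS}(W^s,W^t)}\le B,\qquad\|r\|_{W^t}\le B .$$
The case $t=s$ is Assumption 1, and larger $t$ expresses additional smoothing. Let $\mathcal Q$ be the set of optimal action-value functions of members of $\mathfrak M$.

Choose $\theta<\theta_*$ and put $\omega=d/t$ and $\alpha_\theta=1/\max\{2+\omega,\ \omega/\theta\}$. Let $L$ be the largest integer with $2^L\le N^{\alpha_\theta}$, and set $\varepsilon=2^{-L}$ and $h_j=H2^{-j}$. Nets are taken in the uniform norm. We write $a\lesssim b$ for $a\le CH^Cb$, where $C$ depends only on $d,s,t,A,B,\theta$ and, once it appears, $\eta$.

**A multilevel world model.** The rough components of a value function are small, so regressing them involves little noise. We therefore fit each scale separately, in the spirit of multilevel operator learning [13].

**Lemma 4.** *The set $\mathcal Q$ contains $h_j$-nets $\mathcal Q_j$ with $\log|\mathcal Q_j|\lesssim2^{j\omega/\theta}$. To each $q\in\mathcal Q$ one can assign $f_0,\dots,f_L\in W^s$ with*
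$$\|f_j\|_\infty\le6h_j,\qquad\|f_j\|_{W^s}\lesssim2^{j(1/\theta-1)},\qquad\Big\|v_q-\sum_jf_j\Big\|_\infty\le2h_L .$$
*As $q$ varies, $f_j$ takes at most $|\mathcal Q_j||\mathcal Q_{j-1}|$ values, with $|\mathcal Q_{-1}|:=1$.*

The function $u_j=\gamma\mathsf Tf_j+1_{\{j=0\}}r$ lies in a known $W^t$ ball of radius $\lesssim2^{j(1/\theta-1)}$. Let $\mathcal U_j$ be a minimal $\varepsilon$-net of that ball. After $n$ episodes, estimate $\mathcal Bq$ by
$$\hat{\mathcal B}_nq=\sum_{j=0}^L\hat u_j,\qquad\hat u_j\in\arg\min_{u\in\mathcal U_j}\sum_{i\le n}\big(u(z_i)-\gamma f_j(x_i')-1_{\{j=0\}}r_i\big)^2 .$$
Write $\|f\|_n^2=\sum_{i\le n}f(z_i)^2$, and let $\nu_n$ be the empirical law of the first $n$ initial states.

> **Algorithm 1.** *Input:* a mode (random or alternating) and the radius $\beta$ of Lemma 8.
>
> For $n=1,\dots,N$:
> 1. In random mode, let $\pi_n$ be uniform. In alternating mode, let $q_n$ maximize $\nu_{n-1}(v_q)$ over $q\in\mathcal C_{n-1}$, and let $\pi_n$ be greedy for $q_n$.
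> 2. Play one episode with $\pi_n$.
> 3. Set $\mathcal C_n=\{q\in\mathcal Q_L:\|q-\hat{\mathcal B}_nq\|_n\le2\beta\}$.
>
> In random mode, return the greedy policy $\hat\pi$ of any $q\in\mathcal C_N$.

If a choice is undefined ($n=1$, or an empty set), use any element of $\mathcal Q_L$. The optimistic selection in alternating mode is that of GOLF [14]. Algorithm 1 searches over nets. It serves to determine statistical rates and is not computationally efficient.

## 5 Theoretical Analysis

We first state the two coverage theorems and then derive the rates. All proofs are in the appendices.

**The random policy covers all policies.**

**Theorem 5.** *Let Assumption 1 hold, let $\mathcal F$ be $\theta$-compatible, and let $\eta\in(0,1)$. For every initial law, every policy $\pi$ and every $g$ with components in $E_\theta$,*
$$\rho_\pi(|g|)\le CH^C\,\rho(|g|)^{1-\eta}\,\|g\|_\theta^{\eta},$$
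*where $C$ depends only on $A,B,\kappa,\theta,\eta$.*

Boundedness of the operator would not suffice. On the circle, start at $0$, let one action rotate by $1/(2m)$, and let the others reset to $0$. These operators are bounded on $W^s$ uniformly in $m$. Take a smooth bump $0\le g\le1$ supported in $(\frac14,\frac34)$ with $g(\frac12)=1$. Then $\rho(g)\le A^{-m/2}$, while always rotating gives $\rho_\pi(g)\ge(1-\gamma)\gamma^m$. For $\gamma$ near one, the inequality fails as $m\to\infty$.

**When coverage holds on all sets.**

**Theorem 6.** *Fix $A$ and $\gamma$. For a set $\mathcal P$ of probability measures on a Polish space, the following are equivalent.*

1. *$\mathcal P$ has finite width.*
2. *For each $\eta\in(0,\frac12]$ there is $C_\eta$ such that $\rho_\pi(g)\le C_\eta\,\rho(g)^{1-\eta}$ for every MDP whose transition laws lie in $\mathcal P$, every initial law, every policy and every measurable $g:\Omega\to[0,1]$.*

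*Under 1, one may take $C_\eta=4AH(1+4AHR)^{3\mathsf w(1/(9R))}$ with $R=(6A)^{1/\eta}$.*

For fixed width the constant is polynomial in the horizon. Exponential dependence on the width is unavoidable, since a lock with $m$ states has width at most $m$.

**Mean-square accuracy suffices.** The source condition in [1] is there to make the critic accurate in the uniform norm. Under finite width, accuracy along random rollouts is enough.

**Corollary 7.** *Suppose the transition laws have finite width. With $C$ depending only on $A$, $\mathsf w$ and, in (a), $p$, the following hold.*

*(a) For every $p\in[1,\infty)$, $\ \sup_\pi\|d\rho_\pi/d\rho\|_{L^p(\rho)}\le CH^C$.*

*(b) Run PMD, $\pi_{k+1}\propto\pi_ke^{\lambda\hat q_k}$, from the uniform policy, with critics $\hat q_k:\Omega\to[0,H]$ and $\lambda=H^{-1}\sqrt{8\log A/m}$. If $q_{\pi_k}$ is the action-value function of $\pi_k$, then*
$$\frac1m\sum_{k<m}\big(J_*-J(\pi_k)\big)\le H^2\sqrt{\frac{\log A}{2m}}+CH^C\max_{k<m}\|\hat q_k-q_{\pi_k}\|_{L^2(\rho)} .$$

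*(c) Let $q_0,\dots,q_m$ be bounded, with $q_m=0$. A policy $\hat\pi$ that is greedy for $q_k$ at each time $k<m$ satisfies*
$$J_*-J(\hat\pi)\le\gamma^mH+CH^C\sum_{k<m}\|q_k-\mathcal Bq_{k+1}\|_{L^2(\rho)} .$$

For example, take a kernel MDP and split $N$ random episodes into $m=\lceil H\log N\rceil$ folds of size $n$. Compute $q_k$ from $q_{k+1}$ with the ridge CME estimator on a fresh fold, using regularization $n^{-1/2}$ and clipping to $[0,H]$. By [15, Thm. 1], each squared $L^2(\rho)$ error has mean at most $(4B^2+2)H^2n^{-1/2}$. This polynomial-time method thus has error $\tilde O(N^{-1/4})$ for every bounded kernel.

**Minimax rates.** We return to $\mathfrak M$. The next lemma holds for any adaptive choice of policies.

**Lemma 8.** *There is $\beta$, independent of the MDP, with $2H\varepsilon\sqrt N\le\beta\lesssim(L+1)\varepsilon\sqrt N$, such that with probability at least $1-1/N$, for all $1\le n\le N$ and $q\in\mathcal Q$:*

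*(a) $\|\hat{\mathcal B}_nq-\mathcal Bq\|_n\le\beta$;*

*(b) $\sum_{i\le n}\rho_i(e_q^2)\le300\|e_q\|_n^2+\beta^2$;*

*(c) $|\nu_n(v_q)-\nu(v_q)|\le\beta/\sqrt n$.*

Define
$$\alpha_*=\frac{t}{\max\{2t+d,\ d(s-\frac12)\}} .$$

**Theorem 9 (Upper bounds).** *For every $\alpha<\alpha_*$ there are $\theta$ and $C$, depending only on $d,s,t,A,B,\alpha$, such that on every MDP in $\mathfrak M$:*

*(a) in random mode, $\mathbb E[J_*-J(\hat\pi)]\le CH^CN^{-\alpha}$;*

*(b) in alternating mode, $\mathrm{Reg}_N\le CH^CN^{1-\alpha}$.*

**Theorem 10 (Lower bounds).** *There are $B_0,c>0$, depending only on $d,s,t$, such that the following holds for $B\ge B_0$. Every algorithm that makes $n$ adaptive simulator queries, at state-action pairs of its choice, has expected error at least $cn^{-\alpha_*}$ on some MDP in $\mathfrak M$. Every algorithm that plays $N$ episodes has worst-case expected error at least $c(HN)^{-\alpha_*}$ and worst-case regret at least $cN(HN)^{-\alpha_*}$. These bounds hold even when $r$ and $\nu$ are known.*

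Together these theorems settle the role of alternation at the level of minimax exponents. It cannot improve the final policy over random rollouts. Its benefit is that the same rate is achieved during learning. For the smoothness of the Laplace kernel, $s=t=(d+1)/2$, the exponent is $(d+1)/\max\{4d+2,d^2\}$.

*Remark.* With uniform sampling on $\Omega$ and $t=s(1+2b)$, the class $\mathfrak M$ is a norm ball for the source condition of [1] with parameter $b$. For large $d$ we have $\alpha_*<b/(2+2b)$, so the dimension-free rate stated in [1] cannot hold uniformly on such balls. The simulation bound there uses the uniform norm of a value function where its kernel norm is required. We do not use that bound.

## 6 Conclusions and Future Work

The Hilbert–Schmidt assumption is usually made so that a world model can be estimated. We have shown that on Sobolev spaces it also makes random exploration sufficient, and we have determined the resulting exponents of online sample complexity and regret.

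Several questions remain. The upper and lower bounds differ by a factor $N^{o(1)}$. The constants in Theorems 5 and 9, including the degree in $H$, grow very quickly with $B$, and directed exploration may improve them greatly. We have not shown that POWR, or any polynomial-time method, attains the optimal regret. Finally, both coverage proofs use the finiteness of the action set in an essential way.

# Appendix

- Appendix A develops the operator results and proves Propositions 2 and 3.
- Appendix B proves the coverage theorems and Corollary 7.
- Appendix C proves the minimax rates.

## A Operator Results

### A.1 Interpolation of compactness

Let $X_1\subset X_0$ be Banach spaces with $\|\cdot\|_0\le\|\cdot\|_1$. Put $K(\lambda,f)=\inf_{g\in X_1}(\|f-g\|_0+\lambda\|g\|_1)$. The space $Y=(X_0,X_1)_{\theta,\infty}$ has norm $\sup_\lambda\lambda^{-\theta}K(\lambda,f)$, and
$$\|f\|_0\le\|f\|_Y\le\|f\|_0^{1-\theta}\|f\|_1^\theta.\tag{A.1}$$
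Its balls are closed in $X_0$, because $K(\lambda,\cdot)$ is continuous there. If $\||f|-|g|\|_0\le\|f-g\|_0$ and $\||g|\|_1\le\kappa\|g\|_1$ with $\kappa\ge1$, then replacing $g$ by $|g|$ in the infimum gives
$$\||f|\|_Y\le\kappa\|f\|_Y.\tag{A.2}$$

Say that an operator on a Banach space has *profile* $\mathsf n$ if, for each $\delta>0$, the image of the unit ball is covered by $\mathsf n(\delta)$ sets of diameter at most $\delta$. Such an operator has norm at most $\mathsf n(1)$. Conversely, suppose an operator has norm at most $M$, and for each $\delta$ the image of the unit ball is within $\delta$ of a subspace of dimension $k(\delta)$. A volume bound then gives a profile depending only on $M$ and $k$. For Hilbert–Schmidt norm at most $B$, the singular value decomposition gives $k(\delta)\le B^2/\delta^2$.

The next lemma is a uniform version of Cwikel's compactness theorem [16].

**Lemma A.1.** *If $T$ has norm at most $M$ on $X_0$ and profile $\mathsf n$ on $X_1$, then it has a profile on $Y$ depending only on $M,\mathsf n,\theta$.*

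*Proof.* The norm of $T$ on $Y$ is at most $\max\{M,\mathsf n(1)\}$. Let $\|f\|_Y<1$. Choose $g_j$ with $\|f-g_j\|_0+2^{-j}\|g_j\|_1\le2^{-j\theta}$, taking $g_0=0$. Telescoping gives, with convergence in $X_0$,
$$f=3\sum_{j\ge1}2^{j(1-\theta)}b_j,\qquad\|b_j\|_1\le1,\qquad\|b_j\|_0\le2^{-j}.$$

Cover the image of the unit ball of $X_1$ by $\mathsf n(\delta)$ compact subsets of $X_1$ of diameter at most $\delta$. In each, select a point of least $X_0$ norm. Let $y_j$ be the selected point of a set containing $Tb_j$. Then
$$\|y_j\|_0\le M2^{-j},\qquad\|Tb_j-y_j\|_0\le2M2^{-j},\qquad\|Tb_j-y_j\|_1\le\delta .$$
The series $y=3\sum_j2^{j(1-\theta)}y_j$ converges in $X_0$. Its sum lies in the span of the $\mathsf n(\delta)$ selected points, which does not depend on $f$. Finally,
$$K(\lambda,Tf-y)\le3\sum_j2^{j(1-\theta)}\min\{2M2^{-j},\lambda\delta\}\le C_\theta M^{1-\theta}(\lambda\delta)^\theta .$$
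Hence $\|Tf-y\|_Y\le C_\theta M^{1-\theta}\delta^\theta$, and $\delta$ is arbitrary. ∎

### A.2 A uniform bound for the Bellman equation

The following lemma is the core of the argument. It transfers a contraction in the uniform norm to a bound in another norm, in which the Bellman map may be expanding.

**Lemma A.2.** *Let $Y\subset C(\mathcal X)$ be a Banach space whose balls are closed under uniform limits. Suppose $\||f|\|_Y\le\kappa\|f\|_Y$, and each $\mathsf T_a$ has profile $\mathsf n$ on $Y$. For $g$ with components in $Y$, the fixed point $V$ of $\Phi(v)=\max_a(g_a+\gamma\mathsf T_av)$ satisfies*
$$\|V\|_Y\le2\kappa'(4H)^m\|g\|_Y,\qquad\text{where }\ \kappa'=(1+\kappa)^A,\quad m=\mathsf n\big(1/(4\kappa')\big)^A .$$

*Proof.* The identity $\max(u,v)=(u+v+|u-v|)/2$ gives $\|\max_au_a\|_Y\le\kappa'\max_a\|u_a\|_Y$. By homogeneity, assume $\|g\|_Y\le1$. Put
$$\delta=\frac1{4\kappa'},\qquad\lambda=\frac{1-\gamma}4,\qquad R_i=2\kappa'\lambda^{-i},\qquad D_i=\inf_{\|v\|_Y\le R_i}\|V-v\|_\infty .$$
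The sequence $D_i$ is nonincreasing. Since balls are uniformly closed, it suffices to show that $D_m=0$.

Suppose $D_m>0$. For $0\le i\le m$, choose $v_i$ with $\|v_i\|_Y\le R_i$ and $\|V-v_i\|_\infty\le(1+\lambda)D_i$. By the pigeonhole principle, some $i<j$ satisfy
$$\|\mathsf T_a(v_i/R_i-v_j/R_j)\|_Y\le\delta\qquad\text{for every }a .$$
Let $\xi=R_i/R_j\le\lambda$, and form the Richardson extrapolation $w=(v_i-\xi v_j)/(1-\xi)$. Then $\|\mathsf T_aw\|_Y\le2\delta R_i$, so
$$\|\Phi(w)\|_Y\le\kappa'(1+2\delta R_i)\le R_i .$$
Also $V-w=\big((V-v_i)-\xi(V-v_j)\big)/(1-\xi)$. Since $\Phi$ is a $\gamma$-contraction in the uniform norm,
$$D_i\le\|V-\Phi(w)\|_\infty\le(1-4\lambda)\frac{(1+\lambda)^2}{1-\lambda}\,D_i .$$
The factor is less than one, because $(1-4\lambda)(1+\lambda)^2\le1-2\lambda$. This contradicts $D_i\ge D_m>0$. ∎

*Proof of Proposition 3.* Apply Lemma A.1 to $(C(\mathcal X),\mathcal F)$ with $M=1$. Each $\mathsf T_a$ then has a profile on $E_\theta$ depending only on $B$ and $\theta$. Lemma A.2 with $g=r$ bounds $v_*$, and $q_*=r+\gamma\mathsf Tv_*$. ∎

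### A.3 Proof of Proposition 2

We use three published facts.

- *Absolute values* [17]. For $1\le p<\infty$ and $0<\sigma<1+1/p$, we have $\||f|\|_{B^\sigma_{p,p}}\le C\|f\|_{B^\sigma_{p,p}}$ in the Besov space $B^\sigma_{p,p}$. The statement passes from $\mathbb R^d$ to the torus through nonnegative cutoffs.
- *Reiteration* [18, Thm. 3.5.3]. Suppose an intermediate Banach space $Z$ satisfies $\|f\|_Z\le C\|f\|_0^{1-\vartheta}\|f\|_1^\vartheta$ and $K(\lambda,f)\le C\lambda^\vartheta\|f\|_Z$. Then $(X_0,Z)_{\theta/\vartheta,\infty}=(X_0,X_1)_{\theta,\infty}$ for $0<\theta<\vartheta$, with equivalent norms.
- *Wavelets* [19, Sec. 4.3]. Expand $f=\sum_Ic_I\psi_I$ in sufficiently regular periodized Daubechies wavelets, scaled to have uniform norm of order one. Let $j_I\ge0$ be the level of $I$. Then $|c_I|\le C\|f\|_\infty$, and for $p\ge2$,
$$\|f\|^p_{B^{2s/p}_{p,p}}\asymp\sum_I2^{j_I(2s-d)}|c_I|^p .$$
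For $p=2$ this space is $W^s$.

Choose $p$ with $\theta<2/p<\theta_*$, and let $Z=B^{2s/p}_{p,p}$. Then $p>2$ and $2s/p<1+1/p$, so the absolute value is bounded on $Z$. By (A.2), it suffices to verify the hypotheses of reiteration for $(C(\mathbb T^d),W^s)$ with $\vartheta=2/p$. The first follows from $|c_I|^p\le(C\|f\|_\infty)^{p-2}|c_I|^2$.

For the second we threshold along trees, as in [20]. Let $\|f\|_Z=1$ and $b=(2s-d)/(2p)>0$. Define
$$\tilde c_I=\sup\big\{2^{b(j_{I'}-j_I)}|c_{I'}|:\ j_{I'}\ge j_I,\ \operatorname{supp}\psi_{I'}\cap\operatorname{supp}\psi_I\ne\emptyset\big\}.$$
Each support meets boundedly many supports at every level not finer than its own. Therefore
$$\sum_I2^{j_I(2s-d)}\tilde c_I^{\,p}\le C\sum_{I'}|c_{I'}|^p\sum_{i\le j_{I'}}2^{(i+j_{I'})(2s-d)/2}\le C .$$
Given $h>0$, let $g=\sum_{\tilde c_I>h}c_I\psi_I$. The last display gives $\|g\|_{W^s}^2\le Ch^{2-p}$.

At a point $x$, let $I$ be a coarsest discarded index whose support contains $x$. Every discarded $I'$ whose support contains $x$ has $|c_{I'}|\le h2^{-b(j_{I'}-j_I)}$. Summing over levels gives $\|f-g\|_\infty\le Ch$. Taking $h=\lambda^{2/p}$ yields $K(\lambda,f)\le C\lambda^{2/p}$. ∎

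## B Coverage

### B.1 Proof of Theorem 5

Let $\mu$ be the state marginal of $\rho$. It satisfies
$$\mu(f)=(1-\gamma)\nu(f)+\frac\gamma A\sum_a\mu(\mathsf T_af).$$
Since $\gamma\ge\frac12$, this gives $(1-\gamma)\nu\le\mu$ and $\mu(|\mathsf T_af|)\le2A\,\mu(|f|)$.

For $\zeta\in(0,1]$, let $X_0$ be $C(\mathcal X)$ with the equivalent norm $\|f\|_0=\max\{\mu(|f|),\zeta\|f\|_\infty\}$. Let $X_1=E_\theta$ and $Y=(X_0,X_1)_{\eta,\infty}$. Each $\mathsf T_a$ has norm at most $2A$ on $X_0$. By the proof of Proposition 3, it has a profile on $X_1$ depending only on $B$ and $\theta$. Lemma A.1 therefore gives a profile on $Y$ depending only on $A,B,\theta,\eta$. By (A.2), the absolute value is bounded on $Y$ with constant $\kappa$.

Let $V\ge0$ be the optimal value function for the reward $|g|$. By Lemma A.2 and (A.1),
$$\rho_\pi(|g|)\le(1-\gamma)\nu(V)\le\mu(V)\le\|V\|_Y\le CH^C\|g\|_Y\le CH^C\|g\|_0^{1-\eta}\|g\|_\theta^\eta .$$
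The constant does not depend on $\zeta$. Let $\zeta\to0$ and use $\mu(|g_a|)\le A\rho(|g|)$. ∎

### B.2 Proof of Theorem 6

**Finite width implies coverage.** Let $W$ be the value function of the uniform policy for the reward $g$, so that $\nu(W)=H\rho(g)$. Put $\Lambda=2A$ and $U=W^{1-\eta}$. The Bellman equation for $W$ gives $g_a\le AW$ and $\mathsf T_aW\le\Lambda W$. Using $g\le g^{1-\eta}$ and Jensen's inequality,
$$g_a\le AU,\qquad\mathsf T_aU\le\Lambda U .$$

Let $R=(3\Lambda)^{1/\eta}$ and $\delta=1/(9R)$. Consider the disjoint bands $\{R^j\le W<R^{j+1}\}$, $j\in\mathbb Z$. Call a band *bad* if it, or an adjacent band, has mass at least $\delta$ under some member of $\mathcal P$. There are $n\le3\mathsf w(\delta)$ bad bands.

*Outside the bad bands, $\mathsf T_aU\le U$.* This is clear where $W=0$. Otherwise let $w=W(x)$, and split $\mathsf T_aU(x)$ according to the value $W'$ at the next state.

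- The event $W'\le w/R$ contributes at most $R^{-(1-\eta)}U(x)\le U(x)/3$.
- The event $w/R<W'\le Rw$ has probability at most $3\delta$, so it contributes at most $3\delta RU(x)=U(x)/3$.
- On $W'>Rw$ we have $W'^{1-\eta}\le(Rw)^{-\eta}W'$, so this event contributes at most $\Lambda R^{-\eta}U(x)=U(x)/3$.

*Correction on the bad bands.* Let $u_1>\dots>u_n$ be the lower endpoints of the bad bands, expressed as values of $U$. Put $u_0=\infty$, $M=1+2HR\Lambda$ and
$$\phi=\sum_{i=0}^nM^i\min\{U,u_i\},\qquad\text{so that}\quad U\le\phi\le2M^nU .$$
We have $\mathsf T_a\min\{U,u_i\}\le\min\{\mathsf T_aU,u_i\}$. So $\mathsf T_a$ does not increase the $i$th term at points outside the bad bands, nor at points where $U\ge u_i$. On the $k$th bad band $u_k\le U\le Ru_k$, so only the terms $i<k$ can increase. There,
$$\mathsf T_a\phi-\phi\le\sum_{i<k}M^i\Lambda U\le\frac{M^k\Lambda Ru_k}{M-1}\le\frac\phi{2H}.$$
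Thus $\gamma\mathsf T_a\phi\le(1-\frac1{2H})\phi$ everywhere and for every action. For any policy it follows that
$$\rho_\pi(g)\le A(1-\gamma)\sum_k\gamma^k\,\mathbb E_\pi\phi(x_k)\le2A\,\nu(\phi)\le4AM^n\,\nu(W)^{1-\eta}\le4AHM^n\rho(g)^{1-\eta}.$$

**Coverage implies finite width.** Suppose $\mathsf w(\delta)=\infty$, and fix $m\ge1$ and $\zeta>0$. Take $n$ disjoint sets $S_i$ and laws $P_i\in\mathcal P$ with $P_i(S_i)\ge\delta$. For each $i$, at most $1/\zeta$ indices $j$ have $P_i(S_j)>\zeta$. A random set of $m+2$ indices therefore contains on average at most $(m+2)^2/(\zeta(n-1))$ such pairs with $i\ne j$. For large $n$, some set contains none. Relabel it $-1,0,\dots,m$.

Start at a point of $S_0$. In $S_i$, for $0\le i<m$, let the first action draw the next state from $P_{i+1}$. Let all other state-action pairs draw from $P_{-1}$. Always taking the first action gives $S_m$ occupancy at least
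$$y:=(1-\gamma)\gamma^m\prod_{i=1}^mP_i(S_i)\ge(1-\gamma)(\gamma\delta)^m .$$
A draw from some $P_i$ lands in a set $S_j$ with $j\ne i$ with probability at most $(m+1)\zeta$. Unless this happens, $S_m$ can be visited only at time $m$, along the direct path. So the uniform policy gives $S_m$ occupancy at most $yA^{-m}+H(m+1)\zeta$. This is at most $2yA^{-m}$ if $\zeta$ was chosen small enough in terms of $m,\delta,\gamma,A$. Hence
$$C_\eta\ge\tfrac12(1-\gamma)^\eta\big(A^{1-\eta}(\gamma\delta)^\eta\big)^m .$$
For small $\eta$, this is unbounded in $m$. ∎

### B.3 Proof of Corollary 7

(a) Take $\eta=1/(2p)$. Theorem 6 shows that $f=d\rho_\pi/d\rho$ exists, and that $y\rho(f>y)\le C_\eta\rho(f>y)^{1-\eta}$. Thus $\rho(f>y)\le(C_\eta/y)^{2p}$, and integration gives $\rho(f^p)\le2C_\eta^p$. In particular, by Cauchy–Schwarz,
$$\rho_\pi(|g|)\le CH^C\|g\|_{L^2(\rho)}\qquad\text{for all }\pi,g.\tag{B.1}$$

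(b) We follow the standard argument in [21]. The performance difference identity reads
$$J_*-J(\pi_k)=H\,\mathbb E_{x\sim\rho_{\pi_*}}\big\langle q_{\pi_k}(x,\cdot),\ \pi_*(\cdot|x)-\pi_k(\cdot|x)\big\rangle .$$
With $\hat q_k$ in place of $q_{\pi_k}$, the exponential weights bound shows that at each state the inner products sum to at most $\lambda^{-1}\log A+\lambda H^2m/8=H\sqrt{m\log A/2}$. The replacement changes each inner product by at most $\sum_a|\hat q_k-q_{\pi_k}|(x,a)$. This function has $L^2(\rho)$ norm at most $A\|\hat q_k-q_{\pi_k}\|_{L^2(\rho)}$. Apply (B.1).

(c) Telescoping as in (1) gives
$$\mathbb E_\pi\sum_{k<m}\gamma^kr(x_k,a_k)\le\nu(v_{q_0})+\sum_{k<m}\gamma^k\,\mathbb E_\pi(\mathcal Bq_{k+1}-q_k)(x_k,a_k),$$
with equality for $\hat\pi$. Subtract the two instances $\pi=\pi_*$ and $\pi=\hat\pi$. Each term of the last sum is at most $H\rho_\pi(|\mathcal Bq_{k+1}-q_k|)$ in absolute value, and rewards from time $m$ on total at most $\gamma^mH$. Apply (B.1). ∎

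## C Minimax Rates

### C.1 Proof of Lemma 4

We use the Birman–Solomyak bound [22]: for $t>d/2$, the $W^t$ ball of radius $R$ has a $\delta$-net in the uniform norm with log-cardinality at most $C(R/\delta)^{d/t}$.

Let $q\in\mathcal Q$ be optimal for a model $(r',\mathsf T')$ in $\mathfrak M$. Propositions 2 and 3 give $\|v_q\|_\theta\lesssim1$. By the definition of this norm, for each $j$ there is $g$ with
$$\|v_q-g\|_\infty\le h_j/4,\qquad\|g\|_{W^s}\lesssim2^{j(1/\theta-1)}.\tag{C.1}$$
Then $q=r'+\gamma\mathsf T'v_q$ is within $h_j/4$ of $r'+\gamma\mathsf T'g$, which lies in a $W^t$ ball of radius $\lesssim2^{j(1/\theta-1)}$. An $h_j/4$-net of that ball has log-cardinality $\lesssim2^{j\omega/\theta}$. It splits $\mathcal Q$ into sets of diameter at most $h_j$, and one point from each set forms $\mathcal Q_j$.

Fix an approximant (C.1) for each element of $\mathcal Q_j$. Given $q\in\mathcal Q$, let $q^j$ be a nearest element of $\mathcal Q_j$ and let $g_j$ be its approximant. Then $\|v_q-g_j\|_\infty\le2h_j$. The functions $f_j=g_j-g_{j-1}$, with $g_{-1}=0$, have the stated properties. ∎

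### C.2 Proof of Lemma 8

Put $\ell_j=(2^{j(1/\theta-1)}/\varepsilon)^\omega$ for $0\le j\le L$. Each of $\log|\mathcal U_j|$, $\log|\mathcal Q_j|$, $\log|\mathcal Q_{j-1}|$ and $\log N$ is $\lesssim\ell_j$. Moreover,
$$4^{-j}\ell_j\le N\varepsilon^2.\tag{C.2}$$
Indeed, the left side is geometric in $j$. At $j=0$ the inequality says $\varepsilon^{-2-\omega}\le N$, and at $j=L$ it says $\varepsilon^{-\omega/\theta}\le N$. Both hold by the choice of $L$.

Below, each deviation inequality at level $j$ fails with probability at most $e^{-y_j}$. We can choose $y_j\lesssim\ell_j$ so that all of them hold together with probability at least $1-1/N$.

(a) Fix $j$ and a value of $f_j$. Let $\xi_i$ be the $i$th regression label minus $u_j(z_i)$. Given the past and $z_i$, it is centered and bounded by $\sigma=14h_j$. For any fixed function $\varphi$, Hoeffding's lemma and Ville's inequality give
$$\sum_{i\le n}\xi_i\varphi(z_i)\le\tfrac14\|\varphi\|_n^2+2\sigma^2y_j\qquad\text{for all }n .$$
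Apply this to $\varphi=\pm(u-u_j)$ for all $u\in\mathcal U_j$ and all values of $f_j$. Let $u^\circ\in\mathcal U_j$ be within $\varepsilon$ of $u_j$. Optimality of $\hat u_j$ yields
$$\|\hat u_j-u_j\|_n^2\le\|u^\circ-u_j\|_n^2+2\sum_{i\le n}\xi_i(\hat u_j-u^\circ)(z_i)\le\tfrac32N\varepsilon^2+\tfrac12\|\hat u_j-u_j\|_n^2+8\sigma^2y_j .$$
By (C.2), $\|\hat u_j-u_j\|_n\lesssim\varepsilon\sqrt N$. Sum over $j$ and use $\|\mathcal Bq-\sum_ju_j\|_\infty\le2H\varepsilon$.

(b) For a fixed set $S$, the process $\exp\sum_{i\le n}(\rho_i(S)/2-1_S(z_i))$ is a supermartingale. Hence
$$\sum_{i\le n}\rho_i(S)\le2\sum_{i\le n}1_S(z_i)+2y_j\qquad\text{for all }n .$$
Apply this to $S=\{|e_{q'}|>3h_j\}$ for each $q'\in\mathcal Q_j$. Since $\|e_q-e_{q^j}\|_\infty\le2h_j$, we obtain
$$\sum_{i\le n}\rho_i(|e_q|>5h_j)\le2\,\#\{i\le n:|e_q(z_i)|>h_j\}+2y_j.\tag{C.3}$$
We have $|e_q|\le H$, and every real $e$ with $|e|\le H$ satisfies
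$$e^2\le25h_L^2+100\sum_{j\le L}h_j^21_{\{|e|>5h_j\}},\qquad\sum_jh_j^21_{\{|e|>h_j\}}\le\tfrac43e^2 .$$
Multiply (C.3) by $100h_j^2$ and sum over $j$. This gives
$$\sum_{i\le n}\rho_i(e_q^2)\le300\|e_q\|_n^2+25Nh_L^2+200\sum_jh_j^2y_j .$$
By (C.2), the last two terms are $\lesssim(L+1)N\varepsilon^2$.

(c) Hoeffding's inequality and (C.2) give $|\nu_n(f_j)-\nu(f_j)|\lesssim2^{-j}\sqrt{\ell_j/n}\le\varepsilon\sqrt{N/n}$, for all $n$ and all values of $f_j$. Sum over $j$ and add the remainder $4H\varepsilon$.

Taking $\beta$ large enough for all three bounds completes the proof. ∎

### C.3 Proof of Theorem 9

Work on the event of Lemma 8. Its complement adds at most $H/N$ to the expected error and at most $H$ to the regret.

Let $q^\circ\in\mathcal Q_L$ be within $H\varepsilon$ of $q_*$. Then $\|e_{q^\circ}\|_\infty\le2H\varepsilon$, so Lemma 8(a) puts $q^\circ$ in every $\mathcal C_n$. Conversely, every $q\in\mathcal C_n$ has $\|e_q\|_n\le3\beta$. By Lemma 8(b), Proposition 3 and the boundedness of $\mathsf T_a$ on $E_\theta$,
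$$\sum_{i\le n}\rho_i(e_q^2)\lesssim\beta^2,\qquad\|e_q\|_\theta\lesssim1\qquad(q\in\mathcal C_n).\tag{C.4}$$

**Random mode.** Here $\rho_i=\rho$, so the returned $q$ has $\rho(|e_q|)\lesssim\beta/\sqrt N$. By (1) and Theorem 5,
$$J_*-J(\hat\pi)\le H\rho_{\pi_*}(|e_q|)+H\rho_{\hat\pi}(|e_q|)\lesssim(N^{-\alpha_\theta}\log N)^{1-\eta}.\tag{C.5}$$

**Alternating mode.** Write $e_n=e_{q_n}$. For $n\ge2$, the choice of $q_n$ and Lemma 8(c) give $J_*\le\nu(v_{q_n})+H\varepsilon+2\beta/\sqrt{n-1}$. By (1),
$$\sum_n\big(J_*-J(\pi_n)\big)\lesssim\beta\sqrt N+\sum_n\rho_n(|e_n|).\tag{C.6}$$

We bound the last sum by discretizing. Fix $0<\upsilon<\min\{1,s-d/2\}$, so that functions in $W^s$ are $\upsilon$-Hölder. Then
$$|f(x)-f(x')|\le CK(|x-x'|^\upsilon,f)\le C|x-x'|^{\upsilon\theta}\|f\|_\theta .$$
Partition $\Omega$ into cells $S$, each a cube of side $\delta\asymp N^{-1/(\upsilon\theta)}$ times one action. Let $\bar e_n$ be constant on each cell, equal to the value of $e_n$ at its center. By (C.4),
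$$\|e_n-\bar e_n\|_\infty\lesssim1/N,\qquad\sum_{i<n}\rho_i(\bar e_n^2)\lesssim\beta^2 .$$

Put $\bar\rho(S)=\sup_\pi\rho_\pi(S)$ and $D=\sum_S\bar\rho(S)\ge1$. Choose smooth bumps $\chi_S\ge1_S$ with $\|\chi_S\|_{W^s}\le C\delta^{-s}$ and $\sum_S\chi_S\le3^d$. Theorem 5 and Hölder's inequality give
$$D\lesssim\delta^{-s\eta}\sum_S\rho(\chi_S)^{1-\eta}\lesssim\delta^{-(s+d)\eta}\lesssim N^{c\eta},\qquad c=\frac{s+d}{\upsilon\theta}.$$

We can now use the potential argument of [6]. Discard cells with $\bar\rho(S)=0$, and let $M_n(S)=\bar\rho(S)+\sum_{i<n}\rho_i(S)$. Since $y\le2\log(1+y)$ on $[0,1]$, telescoping gives $\sum_n\rho_n(S)/M_n(S)\le2\log(N+1)$. By Cauchy–Schwarz,
$$\Big(\sum_n\rho_n(|\bar e_n|)\Big)^2\le\sum_{n,S}\frac{\rho_n(S)^2}{M_n(S)}\ \sum_{n,S}M_n(S)\,\bar e_n(S)^2\lesssim D\log(N+1)\cdot N(D+\beta^2).$$
As $\beta\ge1$, inserting this in (C.6) yields
$$\mathrm{Reg}_N\lesssim N^{1-\alpha_\theta+c\eta}\log^2N.\tag{C.7}$$

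Finally, $\alpha_\theta\to\alpha_*$ as $\theta\uparrow\theta_*$. (When $s\le\frac32$, the first term attains the maximum in both formulas.) Choose $\theta$ with $\alpha_\theta>\alpha$, and then choose $\eta$ small in (C.5) and (C.7). ∎

### C.4 Proof of Theorem 10

We hide the effect of an action in a signed measure that smooth functions barely detect, but that a kink detects. Matching moments against the absolute value goes back to [23].

**Construction.** Use two actions $\pm$, and let any further actions copy $+$. Let $\nu$ be uniform, and let $y\in[-\frac12,\frac12)$ be the first coordinate of $x$. Put $r(x,\pm)=\frac12\pm\varphi(y)$. Here $\varphi$ is smooth and periodic, $|\varphi|\le\frac12$, $\varphi(y)=y$ for $|y|\le\frac18$, and $\varphi=0$ on the region $G=\{y\ge\frac14\}$.

Fix an integer $k\ge s/2$, and $\chi\in C_c^\infty(-\frac18,\frac18)$ with $\chi^{(2k-2)}(0)>0$ and $\int|\chi^{(2k)}|=1$. For $h\in(0,1]$, let $\sigma$ be the signed measure on $\mathbb T^d$ with density $h^{-1}\chi^{(2k)}(y/h)$. Then $|\sigma|$ is a probability measure, and integration by parts gives
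$$\sigma(1)=0,\qquad\sigma(|y|)=c_0h,\qquad c_0=2\chi^{(2k-2)}(0)>0 .$$
The Fourier coefficients of $\sigma$ vanish off the first axis. At frequency $j$ on that axis they are at most $C\min\{|hj|^s,1\}$. Its norm as a functional on $W^s$ therefore satisfies
$$\|\sigma\|^2_{(W^s)^*}\le C\sum_{j\ne0}\min\{h^{2s},|j|^{-2s}\}\le Ch^{2s-1}.$$

Tile $G$ by $m=\ell^{-d}/4$ cubes of side $\ell$, where $1/\ell$ is a multiple of four. Let $\psi_i$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to fit inside the $i$th cube. For $b\in(0,\frac12]$ and $\xi\in\{\pm1\}^m$, define
$$u=b\sum_i\xi_i\psi_i,\qquad\tau(\cdot|x,\pm)=|\sigma|\pm u(x)\sigma .$$
These are probability measures, and $\mathsf T_\pm f=|\sigma|(f)\,1\pm\sigma(f)\,u$. We have $\|u\|_{W^t}\le Cb\ell^{-t}$, by disjointness of supports at integer orders and interpolation between them. Hence all these MDPs belong to $\mathfrak M$ for $B\ge B_0$, provided
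$$b\,\ell^{-t}h^{s-1/2}\le1.\tag{C.8}$$

**Cost of a wrong sign.** On $\{|y|\le\frac18\}$ both actions lead to $|\sigma|$, so $v_*(x)=|y|+\text{const}$ there. For $x\in G$ it follows that
$$q_*(x,+)-q_*(x,-)=2\gamma c_0h\,u(x).$$
Given a policy, let $p_i$ be the $\psi_i$-weighted average, over initial states in cube $i$, of the probability that its first action has sign $-\xi_i$. The error of the policy is at least the expected gap of its first action. It is therefore at least $c\,bh\cdot\frac1m\sum_ip_i$.

**Information.** We use Assouad's method, with $\xi$ uniform. Flipping $\xi_i$ changes only the answers to queries in cube $i$. For each such query the relative entropy is at most the $\chi^2$ divergence, which is at most $8b^2$. By the chain rule, the relative entropy between the two laws of the transcript is at most $8b^2$ times the expected number of queries in cube $i$. Its average over $i$ and $\xi$ is at most $8b^2n/m$.

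Suppose that
$$16b^2n\le m.\tag{C.9}$$
Pinsker's and Jensen's inequalities then bound the average total variation distance by $\frac12$. Thus $\mathbb E\frac1m\sum_ip_i\ge\frac14$, and the expected error is at least $c\,bh$.

**Choice of parameters.** With suitable constants, each of the following choices satisfies (C.8) and (C.9).

- Take $h=1$, $b=\ell^t/2$ and $\ell\asymp n^{-1/(2t+d)}$. Then $bh\asymp n^{-t/(2t+d)}$.
- Take $b=\frac12$, $\ell\asymp n^{-1/d}$ and $h=\ell^{t/(s-1/2)}$. Then $bh\asymp n^{-t/(d(s-1/2))}$.

The larger of the two bounds is $cn^{-\alpha_*}$.

**Episodes and regret.** Episode lengths can be drawn in advance, independently of the MDP. By Markov's inequality, they total at most $2HN$ with probability at least $\frac12$. Conditional on such lengths, an episodic learner is a simulator algorithm with at most $2HN$ queries, so the bound averaged over $\xi$ applies. For regret, apply this to the learner that returns one of $\pi_1,\dots,\pi_N$ uniformly at random, whose expected error is $\mathrm{Reg}_N/N$. ∎
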